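# CONTEXTS FORCED BY AN UNAMBIGUOUS LINEAR LANGUAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drášil's algorithm infers a linear grammar of a language $L$ by means of a finite set of contexts $C$ given in advance. We ask how much of $C$ is dictated by $L$. For every nonregular unambiguous linear language there are nonempty words $u,v$ such that *every* context-free grammar of the language has a derivation $A\Rightarrow^+u'Av'$, where $u',v'$ are cyclic shifts of $u^k,v^k$ for some $k\ge1$. This fails for a linear language of ambiguity two. If $L$ is nonregular and is inferred by some $C$, then all successful sets $C$ determine the same interval of left-right ratios, and this interval is the least one over all linear grammars of $L$. Moreover, all these sets infer one fixed nonregular sublanguage of the form $\{xu^nzv^ny;\ n\ge0\}$.

**Key words.** Linear grammar, context, derivative, C-finite language, self-embedding, unambiguity, rational series.

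**MS Classification.** 68Q45, 68Q70, 68Q32.

## 1. INTRODUCTION

Following Novotný's constructions by derivatives [11], Drášil [5] assigns a linear grammar to each fragment of a language $L$ and each finite set of contexts $C$, and determines when these grammars stabilize. Regular languages permit very different choices of $C$. We ask what the successful choices have in common if $L$ is not regular.

The closest earlier result concerns the grammars of Amar and Putzolu [1], in which all rules $A\to uBv$ have the same proportion $|u|:|v|$. Semenov [14] proved that a language generated with two different proportions is regular; see also [7], [10]. Chomsky [3] proved that each context-free grammar of a nonregular language is self-embedding, but there the embedding context depends on the grammar. Jančar and Šíma [8] showed that a nonregular deterministic context-free language compares $n$ with $m$ on some set of words $xu^nzv^my$. Their theorem does not cover the languages of [5], which include the palindromes.

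We show that for nonregular unambiguous linear languages the quantifiers in Chomsky's theorem can be exchanged: one context serves all grammars, up to powers and cyclic shifts (4.4). For unambiguous linear languages this extends Semenov's theorem from single proportions to disjoint intervals (4.5), and we also settle the case of two unambiguous grammars whose intervals touch (4.6). Section 5 answers the question for the languages of [5], and shows that the hypothesis of unambiguity cannot be weakened to ambiguity two.

The main step is the regularity criterion 3.5. It uses the shortest-word device of Cohn's theory of free algebras [4] and a trace argument of the classical Burnside type. Division rings and matrix identities were applied to multitape automata in [6] and [15].

## 2. PRELIMINARY DEFINITIONS AND NOTATION

Let $V$ be a finite alphabet, $\lambda$ the empty word and $\mathbb N=\{0,1,\dots\}$. A *context* is a pair of words. It is *nontrivial* if it differs from $(\lambda,\lambda)$. Contexts are composed by $(u_1,v_1)\circ(u_2,v_2)=(u_1u_2,v_2v_1)$, and $[C]$ is the monoid generated by $C$. The set $L_{(u,v)}=\{z;\ uzv\in L\}$ is a *derivative* of $L$.

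A finite set $C$ of nontrivial contexts will be called *admissible* for $L$ if two conditions hold:

- $L$ is *$C$-finite*: there are finitely many sets $L_w$, $w\in[C]$.
- $C$ is *complete*: for some $m$, each word longer than $m$ in any of these sets has the form $uzv$ with $(u,v)\in C$.

By [5, Theorem 4.10], these are the conditions for stabilization of Drášil's grammars. A language with an admissible set is *FG-grammatizable*. The set $V^i\times V^j$, $i+j>0$, is complete for every language and admissible for every regular one.

All grammars are context-free and have no useless symbols. The start symbol is $A_0$, and $Y_A$ is the language generated by $A$. A *pump* of a grammar is a nontrivial context $(u,v)$ such that $A\Rightarrow^+uAv$ for some $A$. Two contexts are *conjugate* if their corresponding components are cyclic shifts of each other. A context $(u,v)$ with $u,v\ne\lambda$ is *forced* by $L$ if every grammar of $L$ has a pump conjugate to $(u^k,v^k)$ for some $k\ge1$.

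The *ratio* of a nontrivial context $(u,v)$ is $|u|/|uv|$. For a linear grammar $G$, let $I(G)\subseteq[0,1]$ be the convex hull of the ratios of its pumps. A linear grammar is *normal* if its rules have the forms $A\to aB$, $A\to Ba$, $A\to\lambda$ with $a\in V$. Splitting long rules and removing unit rules makes any linear grammar normal. This preserves unambiguity, and each new pump is conjugate to an old one.

A *series* is a function $S:V^*\to\mathbb Q$. Series form the ring $\mathbb Q\langle\langle V\rangle\rangle$ under the concatenation product, and languages are identified with their characteristic series. We put $S_{(x,y)}(z)=S(xzy)$, and write $x^{-1}S$ and $Sy^{-1}$ for left and right derivatives.

Let $\mathcal R$ be the subring of rational series. We use the following standard facts [2]. The ring $\mathcal R$ contains the polynomials and the regular languages. A square matrix over $\mathcal R$ with invertible constant term is invertible over $\mathcal R$. The derivatives of a rational series are rational and span a finite-dimensional space.

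Spaces are over $\mathbb Q$, modules are left $\mathcal R$-modules, and $\equiv$ is congruence modulo $\mathcal R$. For $f\in\mathcal R$ and any series $S$, the definition of the product gives

$$x^{-1}(fS)=(x^{-1}f)S+\sum_{x=x_1x_2,\ x_2\ne\lambda}f(x_1)\,x_2^{-1}S,\tag{1}$$

$$(fS)y^{-1}\equiv f\,(Sy^{-1}).\tag{2}$$

**2.1. Lemma.** *If $C$ is admissible for $L$, then $L$ has an unambiguous linear grammar $G_C$ with the following properties. The start symbol occurs on no right-hand side. Every other nonterminal is a triple $(Q,\alpha,\beta)$ generating $Q\cap\alpha V^*\beta$, where $Q=L_w$ for some $w\in[C]$. Each rule $(Q,\alpha,\beta)\to u(Q',\alpha',\beta')v$ satisfies $(u,v)\in C$ and $Q'=Q_{(u,v)}$.*

*Proof.* Let $h$ exceed $m$ and the lengths of all components of members of $C$. Take the triples with $|\alpha|=|\beta|=h$ and $Q\cap\alpha V^*\beta\neq\emptyset$. For each of them, completeness allows us to fix $(u,v)\in C$ with $\alpha=u\alpha_1$, $\beta=\beta_1v$. Then
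$$Q\cap\alpha V^*\beta=u\,(Q_{(u,v)}\cap\alpha_1V^*\beta_1)\,v.$$
The set in parentheses is a disjoint union of words shorter than $2h$ and of sets belonging to triples $(Q_{(u,v)},\alpha',\beta')$. The language $L$ decomposes in the same way. These decompositions define the rules. Induction on length shows that each nonterminal generates its set unambiguously. □

**2.2. Lemma.** *Let $C$ be finite. If the languages $L_w$, $w\in[C]$, span a finite-dimensional space modulo $\mathcal R$, then $L$ is $C$-finite.*

*Proof.* Choose finitely many of them, including $L$, that span the others modulo $\mathcal R$, and let $W$ be their span. There is a finite-dimensional space $W'\subseteq\mathcal R$, closed under derivatives, such that $W_c\subseteq W+W'$ for all $c\in C$. Hence all $L_w$ lie in $W+W'$. A finite-dimensional space contains only finitely many languages, since finitely many coefficients determine its members. □

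## 3. SPLIT SERIES, A CRITERION OF REGULARITY

A *frame* is a quadruple of words $(x,u,v,y)$ with $u,v\neq\lambda$. Given a frame, we let $\mathbb Q[s,t]$ act on series by $sS=u^{-1}S$ and $tS=Sv^{-1}$. Thus $s^nt^mS_{(x,y)}=S_{(xu^n,v^my)}$. Let $J$ be the ideal of polynomials annihilating $S_{(x,y)}$.

We say that $S$ *splits on the frame* if $J$ contains a nonzero product $p(s)q(t)$. A series is *split* if it splits on every frame. The set of split series is denoted by $\mathcal T$.

**3.1. Lemma.** *$\mathcal T$ is a module containing $\mathcal R$ and closed under derivatives.*

*Proof.* Multiplying annihilators shows that $\mathcal T$ is a space. It clearly contains $\mathcal R$ and is closed under derivatives.

Let $f\in\mathcal R$, $S\in\mathcal T$, and fix a frame. By (2), $(fS)y^{-1}=fS'+g$ with $S'\in\mathcal T$ and $g\in\mathcal R$. Choose $p_0(s)\neq0$ annihilating $x^{-1}f$ and $x^{-1}g$. By (1), $p_0(s)(fS)_{(x,y)}$ is a linear combination of left derivatives of $S'$. It is therefore annihilated by some $p(s)q(t)\neq0$. □

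**3.2. Lemma.** *Let $\mathcal B$ be $\mathcal R$ or $\mathcal T$. Every finitely generated submodule of $\mathbb Q\langle\langle V\rangle\rangle/\mathcal B$ is free.*

*Proof.* Take generators $X_1,\dots,X_n$ with $n$ minimal. Suppose that $\sum f_iX_i\in\mathcal B$, where the $f_i\in\mathcal R$ are not all zero. Let $x$ be a shortest word at which some $f_i$ is nonzero. By (1),
$$\sum(x^{-1}f_i)X_i=x^{-1}\sum f_iX_i\in\mathcal B.$$
One of the coefficients $x^{-1}f_i$ is invertible in $\mathcal R$. So one generator is superfluous, a contradiction. □

Let $Y$ be the column of the series $Y_A$ of an unambiguous normal grammar. Then $Y=PY+\sum_aM_aYa+c$, where $P$ records the rules $A\to aB$, the constant matrices $M_a$ record the rules $A\to Ba$, and the constant column $c$ records the rules $A\to\lambda$. The matrix $H=(\mathbf 1-P)^{-1}$ has entries in $\mathcal R$, and $Y=H(\sum_aM_aYa+c)$ yields

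$$Ya^{-1}\equiv HM_aY.\tag{3}$$

**3.3. Lemma.** *Let $L$ be a split unambiguous linear language. There is a module $\mathcal M$, closed under right derivatives, such that $L\in\mathcal M$, $\mathcal R\subseteq\mathcal M\subseteq\mathcal T$, and $\mathcal M/\mathcal R$ is free of finite rank.*

*Proof.* By (2) and (3), the module $\mathcal F=\mathcal R+\sum_A\mathcal RY_A$ is closed under right derivatives. Put $\mathcal M=\mathcal F\cap\mathcal T$. By 3.2, $\mathcal F/\mathcal M$ is free. Hence $\mathcal M$ is a direct summand of $\mathcal F$ and is finitely generated. Now apply 3.2 to $\mathcal M/\mathcal R$. □

Let the column $X=(X_1,\dots,X_n)^T$ represent a basis of $\mathcal M/\mathcal R$. For each word $v$ there is a unique matrix $\mu(v)$ over $\mathcal R$ with $Xv^{-1}\equiv\mu(v)X$. By (2), $(EX)v^{-1}\equiv E\mu(v)X$ for any matrix or row $E$ over $\mathcal R$. In particular, $\mu(v_1v_2)=\mu(v_2)\mu(v_1)$.

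**3.4. Lemma.** *For all words $v$ and $u\ne\lambda$, the coefficients of the series $\operatorname{tr}\mu(v)$ at the cyclic shifts of $u$ have sum zero.*

*Proof.* We may assume $v\neq\lambda$. Let $u=a_0\cdots a_{k-1}$, let $u_i$ be the shift beginning at $a_i$, and let $s_i$ be the left derivative by $u_i$. As the $X_j$ are split, there are nonzero polynomials $p,q$ with $p(s_i)q(t)X=0$ for all $i$. Put $E_m=q(\mu(v))\mu(v)^m$. Then $p(s_i)(E_mX)\equiv0$ for all $m$.

By (1), the entries of $(p(s_i)E_m)X$ lie, modulo $\mathcal R$, in the span of the finitely many series $z^{-1}X_j$ with $|z|\le k\deg p$. The linear map $E\mapsto EX\bmod\mathcal R$ is injective. Consequently the matrices $p(s_i)E_m$ span a finite-dimensional space.

Thus some nontrivial linear combination $E$ of the $E_m$ satisfies $p(s_i)E=0$ for all $i$ and vanishes at all words shorter than $k\deg p$. The recurrences $p(s_i)E=0$ then give $E(u_i^lz)=0$ for all $l$ and all $|z|<k$. So $E$ vanishes at all factors of $uuu\cdots$. Also, $E=g(\mu(v))$ for a nonzero polynomial $g$ over $\mathbb Q$.

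Let $\rho(a)$ be the $k\times k$ matrix with an indeterminate $\tau$ at the places $(i,\,i+1\bmod k)$ for which $a_i=a$, and zeros elsewhere. Extend $\rho$ to a homomorphism $\mathbb Q\langle\langle V\rangle\rangle\to M_k(\mathbb Q[[\tau]])$, and apply it to matrices entrywise. It annihilates all words that are not factors of $uuu\cdots$. Hence $g(\rho(\mu(v)))=0$.

The eigenvalues of $\rho(\mu(v))$ are therefore algebraic over $\mathbb Q$. So is its trace, which lies in $\mathbb Q[[\tau]]$ and must be constant. The coefficient of $\tau^k$ in this trace is $\sum_i(\operatorname{tr}\mu(v))(u_i)$. □

We need two classical results. By Amitsur's theorem [13, §3.2], generic $d\times d$ matrices, whose entries are independent commuting indeterminates, lie in a division subring of $M_d(\mathbb K)$, where $\mathbb K$ is the field generated over $\mathbb Q$ by these entries. By Levitzki's theorem [9, Part II], in a multiplicative semigroup of nilpotent $n\times n$ matrices over a division ring, every product of $n$ elements is zero.

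**3.5. Theorem.** *A split unambiguous linear language is regular.*

*Proof.* Keep the notation above. Let $\mathcal A$ be the $\mathbb Q$-algebra spanned by the matrices $\mu(v)$, and $\mathcal N$ its ideal of matrices with zero constant term. We first show that $\mathcal A$ is finite-dimensional. This is trivial for $n=0$, so let $n\geq1$.

Take generic $d\times d$ matrices $Z_a$, $a\in V$, and a division ring $\mathbb D\subseteq M_d(\mathbb K)$ containing them. The substitution $a\mapsto\tau Z_a$ defines a homomorphism $\gamma$ of $\mathbb Q\langle\langle V\rangle\rangle$ into the division ring $\mathbb D((\tau))$.

The trace of a product of the $Z_a$ is invariant under cyclic shifts. Hence, by 3.4, for $E\in\mathcal N$ the $nd\times nd$ matrix $\gamma(E)$ over $\mathbb K((\tau))$ has trace zero. The same holds for its powers, so it is nilpotent. Levitzki's theorem over $\mathbb D((\tau))$ gives $\gamma(\mathcal N^n)=0$. Since $d$ is arbitrary, and $d\times d$ matrices satisfy no nonzero identity of degree less than $d$, we obtain $\mathcal N^n=0$.

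The algebra $\mathcal A/\mathcal N$ is finite-dimensional. So for some $N$, each $\mu(v)$ with $|v|=N$ differs by an element of $\mathcal N$ from a combination of matrices of shorter words. A product of $n$ such differences is zero. Hence each $\mu(v)$ with $|v|=nN$ is a combination of matrices of shorter words, and $\mathcal A$ is finite-dimensional.

Now $L\equiv gX$ for a row $g$ over $\mathcal R$, and $Lv^{-1}\equiv g\mu(v)X$. By 2.2 with $C=\{\lambda\}\times V$, the language $L$ has finitely many right derivatives. □

## 4. FORCED CONTEXTS

In 4.1–4.3 we fix an unambiguous linear language $L$ and a frame $(x,u,v,y)$. The ideal $J$ is the annihilator of $L_{(x,y)}$, and we put $f_z(n,m)=L(xu^nzv^my)$.

**4.1. Lemma.**

(i) *$J$ contains a product of a monomial and binomials $s^it^j-1$ with $(i,j)\neq(0,0)$.*

(ii) *There is $e\ge1$ such that for every word $w$ the sequence $n\mapsto L(xu^nw)$ ultimately has period $e$.*

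*Proof.* (i) Take an unambiguous normal grammar of $L$. Form a graph with vertices $(A,\alpha,\beta)$, where $\alpha$ is a nonempty suffix of $xu$ and $\beta$ is a nonempty prefix of $vy$.

A rule $A\to aB$ with $\alpha=a\alpha'$ gives an edge from $(A,\alpha,\beta)$. It leads to $(B,\alpha',\beta)$ with weight $1$ if $\alpha'\ne\lambda$, and to $(B,u,\beta)$ with weight $\sigma$ otherwise. Rules $A\to Ba$ are treated symmetrically, with $v$ and $\theta$ in place of $u$ and $\sigma$. Here $\sigma,\theta$ are commuting indeterminates. Let $T$ be the weighted adjacency matrix.

A nonempty closed walk has weight $\sigma^i\theta^j\neq1$. It describes a derivation $A\Rightarrow^+u'Av'$ in which $u',v'$ are determined by the weight and the initial vertex. If two closed walks $c,c'$ at one vertex began with different edges, then $cc'$ and $c'c$ would contradict unambiguity. So the simple cycles are disjoint, and $\Delta=\det(\mathbf 1-T)$ is a product of factors $1-\sigma^i\theta^j$.

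For a fixed $z$, let $\Phi$ be the column of the series $\sum_{n,m}Y_A(\alpha u^nzv^m\beta)\sigma^n\theta^m$. Classifying derivations by their first rule gives $\Phi=T\Phi+\Phi'$, where each entry of $\Phi'$ is the sum of a series in $\sigma$ and a series in $\theta$. Thus $\Delta\Phi=\operatorname{adj}(\mathbf 1-T)\Phi'$.

Let $N$ exceed the degrees of $\Delta$ and of the entries of the adjugate. It does not depend on $z$, and the coefficient of $\sigma^N\theta^N$ in $\Delta\Phi$ is zero. At the vertex $(A_0,xu,vy)$ this says that $(st)^{N+1}\Delta(1/s,1/t)\in J$.

(ii) Let $\Psi^w$ be the column of the series $\sum_nY_A(\alpha u^nw)\sigma^n$, indexed by $(A,\alpha)$. Their coefficient sequences are ultimately periodic, because unary context-free languages are regular. The same classification gives
$$\Psi^{wa}=T'\Psi^{wa}+M'_a\Psi^w+c_{wa}.$$
Here $M'_a$ and $c_{wa}$ are constant, and $T'$ is the matrix of the edges given by the rules $A\to aB$. It does not depend on $wa$, and $\det(\mathbf 1-T')=1$ at $\sigma=0$.

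By induction on $|w|$, the poles of all $\Psi^w$ lie in one finite set. Take for $e$ a common multiple of the orders of the roots of unity in this set. □

**4.2. Lemma.** *Let $\delta=(i,j)$ be a pair of coprime positive integers. Suppose that some context-free grammar $G$ of $L$ has no pump conjugate to $(u^{ik},v^{jk})$ for any $k\ge1$. Then for each $z$ there is $e_z\geq1$ such that, for each $P\in\mathbb N^2$ and all sufficiently large $N$,*
$$f_z(P+N\delta)=f_z(P+(e_z,0)+N\delta).$$

*Proof.* Since $f_\lambda(n+1,m)=f_u(n,m)$, we may assume $z\ne\lambda$. Consider the automaton consisting of a path $x$, a cycle $u$, a path $z$, a cycle $v$ and a path $y$. The usual product construction with $G$ gives a grammar for its accepting paths with labels in $L$.

The proof of Parikh's theorem [12] represents the commutative image of a context-free language as a finite union of linear sets whose periods are images of pumps. Count one edge of each cycle. We find that the support of $f_z$ is a finite union of sets $\Lambda=c+\mathbb N\Pi$, with $\Pi\subseteq\mathbb N^2\setminus\{0\}$ finite.

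A pump of the product grammar consists of two closed walks, the second reachable from the first. So a period $(i',j')$ with $i',j'>0$ comes from a pump of $G$ conjugate to $(u^{i'},v^{j'})$. Hence no period is parallel to $\delta$.

If all members of $\Pi$ lie on one side of the line $\mathbb R\delta$, then $\Lambda$ meets each parallel line in a finite set. Otherwise choose $\pi,\pi'\in\Pi$ on opposite sides. Some multiple $D\delta$, $D\geq1$, is a combination of $\pi,\pi'$ with positive integer coefficients. Each member of $\Pi$ has a positive multiple in $\mathbb Z\pi+\mathbb Z\pi'$, so each element of $\mathbb Z\Pi$ has an expression in which only $\pi,\pi'$ may have negative coefficients.

Treating the residues of $N$ modulo $D$ separately, we see that for large $N$ the point $P+N\delta$ lies in $\Lambda$ if and only if it lies in $c+\mathbb Z\Pi$. Take for $e_z$ a common multiple of the indices of these groups $\mathbb Z\Pi$ in $\mathbb Z^2$. □

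**4.3. Lemma.** *Suppose that $L$ does not split on the frame. Choose a nonzero element $p(s)q(t)b_1\cdots b_l$ of $J$ with $l$ minimal, where each $b_r$ is a binomial $s^{i_r}t^{j_r}-1$ with $i_r,j_r>0$. Then $l\geq1$. If $(i_1,j_1)=g(i,j)$ with $i,j$ coprime, then $(u^i,v^j)$ is forced by $L$.*

*Proof.* Such elements exist by 4.1(i), and $l\ge1$ by the assumption. Put $h=pq\,b_2\cdots b_l$, $\delta=(i,j)$ and
$$f'_z(n,m)=(s^nt^mhL_{(x,y)})(z).$$
This function is a finite linear combination of translates of $f_z$. It is invariant under translation by $g\delta$, since $b_1h\in J$.

Suppose that $(u^i,v^j)$ is not forced. Applying 4.2 with large $N$ divisible by $g$, we see that $f'_z$ is invariant under translation by $(e_z,0)$. So for each $m$ the sequence $n\mapsto f'_z(n,m)$ is purely periodic. By 4.1(ii) it ultimately has period $e$, and therefore it has period $e$ from the start.

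As $e$ does not depend on $z$, we get $(s^e-1)h\in J$. This contradicts the minimality of $l$. □

Combining 3.5 and 4.3, we obtain the main theorem.

**4.4. Theorem.** *Every nonregular unambiguous linear language forces a context.* □

The ratio of a forced context belongs to $I(G)$ for every linear grammar $G$ of the language.

**4.5. Corollary.** *If an unambiguous linear language has linear grammars $G_1,G_2$, ambiguous or not, with $I(G_1)\cap I(G_2)=\emptyset$, then it is regular.* □

**4.6. Theorem.** *Let $i,j\geq1$ and $r=i/(i+j)$. If $L$ has unambiguous linear grammars $G_1,G_2$ with $I(G_1)\subseteq[0,r]$ and $I(G_2)\subseteq[r,1]$, then $V^i\times V^j$ is admissible for $L$.*

*Proof.* Make both grammars normal. By removing cycles from derivations we find $c\in\mathbb N$ such that $A_0\Rightarrow^*uBv$ with $|v|=jn$ implies $|u|\le in+c$ in $G_1$, and $|u|\ge in-c$ in $G_2$. For either grammar, iteration of (3) gives $Lv^{-1}\equiv\sum_Bf_BY_B$, where $f_B\in\mathcal R$ is supported by words $u$ with $A_0\Rightarrow^*uBv$.

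By 3.2, the series $Y_B$ of both grammars together generate a free module modulo $\mathcal R$. Let the column $X$ represent its basis, and write $Y_B\equiv g_BX$ and $Lv^{-1}\equiv g_vX$. These rows are unique. Hence, for $|v|=jn$, the row $g_v$ vanishes at words shorter than $in-c$, and it is also a linear combination of rows $ug_B$ with $|u|\le in+c$.

Let $|x|=in-c\geq0$. By (1), $L_{(x,v)}\equiv(x^{-1}g_v)X$. The row $x^{-1}g_v$ lies in the finite-dimensional space spanned by the rows $ug_B$ with $|u|\le2c$ and by the left derivatives of the $g_B$.

Take further left derivatives by the words of length $c$, and add the finitely many cases with $in<c$. It follows that the $L_w$, $w\in[V^i\times V^j]$, span a finite-dimensional space modulo $\mathcal R$. Now apply 2.2. □

For instance, suppose that $L$ has one unambiguous linear grammar with $|u|\le|v|$ in all rules $A\to uBv$, and another with $|u|\ge|v|$ in all such rules. Then $L$ is even linear.

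## 5. ADMISSIBLE SETS OF CONTEXTS

Let $L$ be nonregular and FG-grammatizable. By 2.1 and 4.4 there is one context $(u,v)$, with $u,v\neq\lambda$, such that for every admissible $C$ the monoid $[C]$ contains a conjugate of some $(u^k,v^k)$, $k\geq1$. We prove two sharper statements.

For an admissible $C$, consider the nontrivial $w\in[C]$ such that $Q_w=Q$ for some *nonregular* derivative $Q=L_{w'}$, $w'\in[C]$. Let $I(L,C)$ be the convex hull of their ratios.

**5.1. Lemma.** *Let $G$ be a linear grammar of $L$, and let $Q=L_{(x,y)}$ be nonregular. If $u^{-1}Q=Q$ for some $u\ne\lambda$, then $1\in I(G)$. If $Qv^{-1}=Q$ for some $v\ne\lambda$, then $0\in I(G)$.*

*Proof.* By symmetry it suffices to prove the first assertion. Suppose that $G$ is normal and has no pump of ratio $1$. Then the number of consecutive applications of rules $A\to aB$ is bounded. So for fixed $w$ and large $n$, every derivation of $xu^nwy$ passes through a form $\alpha Awy$. Here $\alpha$ is a prefix of $xuu\cdots$ whose length is bounded in terms of $|wy|$.

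Choose a common ultimate period $e$ of the sequences $n\mapsto Y_A(x'u^n)$, where $x'$ runs through the suffixes of $xu$. Let $P_A$ consist of the prefixes $\alpha$ of $xuu\cdots$ such that $xu^n\in\alpha Y_A$ for all large multiples $n$ of $e$. For the other prefixes this relation fails for all large multiples of $e$. If $|\alpha|\geq|x|$, membership in $P_A$ depends only on $|\alpha|$ modulo $e|u|$. Thus $P_A$ is regular.

Since $Q=L_{(xu^n,y)}$ for all $n$, we have $w\in Q$ if and only if $A_0\Rightarrow^*\alpha Awy$ for some $A$ and some $\alpha\in P_A$. A finite automaton reading $wy$ from the right can guess this derivation and test $\alpha$ along the way. So $Q$ is regular, a contradiction. □

**5.2. Theorem.** *Let $C$ be admissible for a nonregular language $L$. Then $I(L,C)\subseteq I(G)$ for every linear grammar $G$ of $L$, and equality holds for some unambiguous $G$. In particular, $I(L,C)$ does not depend on $C$.*

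*Proof.* Let $Q=L_{(x,y)}$ be nonregular, and let $Q_{(u,v)}=Q$ for a nontrivial $(u,v)$. We show that the ratio of $(u,v)$ lies in $I(G)$. If $u$ or $v$ is empty, this is 5.1. Otherwise $(x,u,v,y)$ is a frame and $st-1\in J$. If $L$ does not split on it, then $(u,v)$ is forced by 4.3.

If $L$ splits on it, multiply the relation $p(s)q(t)Q=0$ by $s^{\deg q}$. Since $stQ=Q$, we get a nonzero polynomial in $s$ annihilating $Q$. So the languages $s^nQ$ span a finite-dimensional space, and $s^nQ=s^{n+e}Q$ for some $n$ and some $e\geq1$. Applying $t^n$ and then $t^e$ gives $s^eQ=Q=t^eQ$. By 5.1, $I(G)=[0,1]$.

To attain equality, consider $G_C$. Pumps at triples with nonregular first component have ratios in $I(L,C)$. At least one such pump exists. Otherwise $L$ would be a finite union of words and of sets $u(Q\cap\alpha V^*\beta)v$ with $Q$ regular. So $I(L,C)$ contains a rational number $i/(i+j)$.

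Each triple with regular first component generates a regular set. Replace its rules by a unit rule leading to a fresh copy of the grammar that 2.1 gives for this set and $V^i\times V^j$. The resulting grammar of $L$ is unambiguous, and all its pumps have ratios in $I(L,C)$. □

**5.3. Theorem.** *Every nonregular FG-grammatizable language $L$ contains a nonregular language $K=\{x_1u_1^kzv_1^ky_1;\ k\ge0\}$ such that each set of contexts admissible for $L$ is admissible for $K$.*

*Proof.* By 2.1 and 3.5 there is a frame $(x,u,v,y)$ on which $L$ does not split. Call a context $(\alpha,\beta)$ *aligned* if $\alpha$ is a prefix of $xuu\cdots$ and $\beta$ is a suffix of $\cdots vvy$. Its *type* consists of $L_{(\alpha,\beta)}$, the two infinite words left after removing $\alpha$ and $\beta$, and the residues $|\alpha|\bmod|u|$ and $|\beta|\bmod|v|$.

(a) Let $w$ and $w\circ w'$ be different aligned contexts of the same type. The components of $w'$ have lengths $i|u|$ and $j|v|$ for some $i,j$. Choose $w''$ with $w\circ w''=(xu^n,v^my)$. Then $w\circ w'\circ w''=(xu^{n+i},v^{m+j}y)$, and so

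$$s^nt^m(s^it^j-1)\in J.\tag{4}$$

As $L$ does not split, $i,j>0$. Moreover, all pairs $(i,j)$ satisfying a relation (4) are parallel. Indeed, two nonparallel pairs would put a product of a monomial and $s^{|ij'-i'j|}-1$ into $J$.

(b) The ideal $J$ contains no monomial, so $L$ meets $xu^NV^*v^Ny$ for every $N$. Take an admissible set and remove its contexts from such words successively, using completeness. This gives aligned products with arbitrarily many factors. They have finitely many types, so (4) holds for some $n,m,i,j$.

Put $x_1=xu^n$, $y_1=v^my$, $u_1=u^i$, $v_1=v^j$ and $Q=L_{(x_1,y_1)}$. Then $Q_{(u_1,v_1)}=Q$, and $Q$ is nonregular because $L$ does not split on the frame. A context-free set of prefixes of $uu\cdots$ is regular. Hence $Q$ contains a word $z$ that is not such a prefix. This defines $K\subseteq L$.

If $K$ were regular, we would have $x_1u_1^{k+d}zv_1^ky_1=x_1u_1^{k'}zv_1^{k'}y_1$ for some $k,k'$ and $d\ge1$. Comparison of lengths gives $k<k'<k+d$. Thus $u_1^{k+d-k'}z=zv_1^{k'-k}$, which makes $z$ a prefix of $uu\cdots$. So $K$ is nonregular.

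(c) Let $C$ be any set admissible for $L$. It is complete for $K$, since $K_w\subseteq L_w$. It remains to prove that $K$ is $C$-finite.

An aligned product $(\alpha,\beta)$ of members of $C$ can be cut into boundedly many single factors and segments joining equal types. By (a), the point $(|\alpha|/|u|,|\beta|/|v|)$ is at bounded distance from the line $\mathbb R(i,j)$. So, with finitely many exceptions, the aligned members of $[C]$ have the form $(x_1u_1^k,v_1^ky_1)\circ w'$ with $w'$ of bounded length. The derivatives of $K$ by the contexts $(x_1u_1^k,v_1^ky_1)$ differ from one another only in words shorter than $z$. Hence the aligned $w\in[C]$ give finitely many sets $K_w$.

Any other member of $[C]$ has the form $w\circ c\circ w'$, where $w\in[C]$ is aligned, $c\in C$, and $w\circ c$ is not aligned. There are finitely many possibilities for $(K_w)_c$. Each of these sets is finite, because long words of $K$ begin with long prefixes of $xuu\cdots$ and end with long suffixes of $\cdots vvy$. A finite set has finitely many derivatives, and the proof is complete. □

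**5.4. Corollary.** *The members of a family of sets of contexts are all admissible for one nonregular language if and only if they are all admissible for one nonregular language of the form $\{xu^kzv^ky;\ k\ge0\}$.* □

**5.5. Examples.** (a) Let $L$ be generated by $A\to aAa\mid bAbb\mid c$. The set $C=\{(a,a),(b,bb)\}$ is admissible, and $L_w=L$ for all $w\in[C]$. By 5.2, every admissible set gives the interval $[\frac13,\frac12]$, and every linear grammar $G$ of $L$ satisfies $I(G)\supseteq[\frac13,\frac12]$.

(b) *There is a nonregular language with a linear grammar of ambiguity two that forces no context and has no least interval $I(G)$.* Let $V=\{a,b\}$, and let $D_2,D_4$ be generated from $A$ by the rules

$$D_2:\quad A\to bbBb\mid bb,\qquad B\to aaBa\mid abBb\mid ab,$$

$$D_4:\quad A\to bbabBb\mid bb,\qquad B\to aaaaBa\mid aaabBb\mid\lambda\mid a\mid aa\mid aaa.$$

Let $w\neq bb$ have length $N-1$, and denote its $p$th letter by $w[p]$. The rules give the following descriptions.

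- $w\in D_2$ if and only if $3\mid N$, $w$ begins with $bb$, $w[2N/3]=b$, $w[2q]=w[N-q]$ for $1\leq q\le N/3$, and $w[p]=a$ for odd $p$ with $3\le p\le2N/3$.
- $w\in D_4$ if and only if $5\nmid N$, $w$ begins with $bbab$, $w[4q]=w[N-q]$ for $1\leq q\le N/5$, and $w[p]=a$ whenever $4<p\le4N/5$ and $4\nmid p$.

If both hold, then $w[4q]=w[2q]$ for $q\le N/5$. By induction, for $p\le4N/5$ we have $w[p]=b$ exactly when $p$ is a power of $2$. Hence $N=3\cdot2^m$. The first description now shows that $w$ is the word $w_m$ with $b$ exactly at the positions $2^i$ and $N-2^i$, $0\le i\le m$. Conversely, $w_m$ satisfies both descriptions for $m\geq1$, since $N-2^{m-1}>4N/5$. Also $w_0=bb$. Thus $D_2\cap D_4=\{w_m;\ m\ge0\}$, which is a nonregular set of palindromes.

Put $L=V^*\setminus(D_2\cap D_4)$. For $k=2,4$, the derivatives of $D_k$ by $[V^k\times V]$ are $D_k$, the language generated by $B$, and $\emptyset$. So $V^k\times V$ is admissible for $V^*\setminus D_k$.

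By 2.1, the union $L$ of these two complements has a linear grammar with at most two derivations of each word, all of whose pumps have ratio $\frac23$ or $\frac45$. The mirror image of this grammar also generates $L$, and its pumps have ratio $\frac13$ or $\frac15$. Thus $L$ forces no context, and the two grammars have disjoint intervals.

We do not know whether every nonregular unambiguous linear language has a least interval, or whether 4.4 holds for unambiguous languages that are not linear.
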